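\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\DeclareMathOperator{\dip}{dip}
\DeclareMathOperator{\lc}{lc}

\title{Critical dimensions for projection screening in cluster analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study when the cluster structure of a group of $d$ features must show in a single linear combination of them. The model is a mixture with $k$ clusters of comparable weight, any number of lighter ones, and a sixth-moment bound on the spread of each cluster. For pairs of features, we prove that a separation independent of $k$ forces a multimodal projection, whose dip has the best possible order $1/k$. We then determine the exact critical dimension for two null hypotheses. A separation independent of $k$ rules out unimodality of all projections about a common point if and only if $d\le3$. It rules out log-concavity of all projections if and only if $d\le5$. For every fixed $d\ge6$, the separation needed for some projection to be at distance of order $1/k$ from log-concavity is $k^{1/5-1/d}$, up to a logarithmic factor. The proofs compare the energy of the projections at two scales and, in the plane, use a crossing number argument. They yield perfect screening of well-separated groups with a distribution-free threshold. For unimodality with unrestricted modes, only the case $d=3$ is left open.
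\end{abstract}

\section{Introduction}

This paper concerns the screening of groups of features for cluster information that none of them carries alone. Marginal methods test each feature separately for multimodality \cite{BMR,CH,WAS}. To go further, Banerjee, Mukherjee and Radchenko \cite[Section~4.3]{BMR} apply their univariate procedure, COSCI, to linear combinations of each pair of features. They expect a jointly informative pair to have an informative combination, and they support this by simulation. The same premise underlies projection pursuit for clusters \cite{Huber,KL}.

For a few clusters the premise is easy to justify. A random direction keeps $k$ clusters apart once their separation is of order $k^2$. For many clusters at a fixed separation this argument is unavailable. Thin slabs in every direction may contain many clusters, and their contributions may add up to a smooth profile. The projections determine the distribution, but it does not follow that any of them looks clustered. We therefore ask whether there is a separation, \emph{independent of the number and arrangement of the clusters}, above which some projection must fail a test of shape.

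The answer depends on the number $d$ of features that are combined. Table~\ref{tab} gives it for mixtures in which $k\ge2$ clusters have weight of order $1/k$, no cluster is heavier than that order, and the spread of each cluster obeys a sixth-moment bound. The first row confirms the expectation of \cite{BMR} for such mixtures, with multimodality as the criterion. The other two rows are exact dichotomies. In every positive case the violation has size of order $1/k$, which is best possible. The negative cases are Gaussian mixtures whose separation grows as a power of $k$. In $\R^6$, for example, there are equally weighted Gaussian clusters, as far apart as we please, all of whose projections are log-concave.

\begin{table}[h]
\centering
\caption{Does a separation independent of $k$ exclude the null hypothesis, under conditions C1 and C2 of Section~\ref{sec2}?}\label{tab}
\medskip
\begin{tabular}{lcc}
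\toprule
Null hypothesis: all projections are & Yes & No\\
\midrule
unimodal & $d\le2$ & $d\ge4$\\
unimodal about the image of one point & $d\le3$ & $d\ge4$\\
log-concave & $d\le5$ & $d\ge6$\\
\bottomrule
\end{tabular}
\end{table}

The numbers three and five have a common source. Unimodality controls the sign of the first derivative of a density, and log-concavity bounds the second derivative on one side. A coordinate of a random direction has a constant density in $\R^3$ and a quadratic density in $\R^5$. As a result, in these dimensions distant clusters do not interact in the mean square of the first and the second derivative, respectively, of a smoothed projection. No arrangement of the clusters can then cancel their roughness.

\subsection{Connections to related statistical literature}

The closest work is \cite{BMR}, whose theory covers marginal screening. Chan and Hall \cite{CH} screen single features by excess mass, and Wasserman, Azizyan and Singh \cite{WAS} do so with the dip of Hartigan and Hartigan \cite{HH}. We also use the dip, rather than the merge size of COSCI. The merge size can miss clear bimodality: according to the appendix of \cite{BMR}, its population version does not split $0.1\,\mathcal N(-4.5,1)+0.9\,\mathcal N(4.5,1)$. We make no claim about merge sizes.

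Krause and Liebscher \cite{KL} use the dip as a projection index, and Guo and Shah \cite{GS} test multivariate unimodality by searching for a projection with a large dip. Unimodality of all projections about one point is the classical notion of linear unimodality \cite{DJ}. Log-concavity was proposed as a null hypothesis for detecting mixtures by Walther \cite{Walther}, and Dunn, Gangrade, Wasserman and Ramdas \cite{Dunn} test it through random projections. Our results identify clustered alternatives that projection tests can detect, and others for which every projection satisfies the null. Diaconis and Freedman \cite{DF} showed that \emph{most} projections are often uninformative in high dimensions. Our examples concern \emph{all} projections in a small fixed dimension.

Arguments that keep all the centers apart in one direction, as in \cite{MV}, lose a power of $k$. In discrete geometry, Alon, Katchalski and Pulleyblank \cite{AKP} showed that for $k$ disjoint unit disks there is a direction in which every line meets $O(\sqrt{k\ln k})$ of them. We know of no earlier guarantee of a multimodal projection at a separation independent of $k$.

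Three known ideas enter the proofs. Averaging a squared error over directions is standard in discrepancy theory \cite{Alexander}. Comparing two scales is the idea of the high--low method for tubes \cite{GSW}. Bounding incidences by crossing numbers is due to Sz\'ekely \cite{Szekely}.

\subsection{Organization of the paper}

Section~\ref{sec2} describes the model and the screening procedure, and states the results. Section~\ref{sec3} discusses what remains open. All proofs are in the Appendix.

\section{Methodology and main results}\label{sec2}

Let $P$ be the joint distribution of a group of $d$ features. For a unit vector $\theta$, let $P_\theta$ be the distribution of $\theta\cdot X$ when $X\sim P$. The symbols $\Pr_\theta$ and $\E_\theta$ refer to a direction drawn uniformly from the unit sphere.

\medskip\noindent
\textit{Clustered groups.} Let $k\ge2$ be an integer and let $A\ge1$. We call a finite or countable mixture $P=\sum_iw_iP_i$ a $(k,A,\Delta)$\emph{-mixture} if there are centers $x_i\in\R^d$ and a scale $\sigma>0$ satisfying the following conditions.
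\begin{enumerate}
\item[C1:] $P_i\{x:|x-x_i|>r\}\le(\sigma/r)^6$ for all $i$ and $r>0$, and $|x_i-x_j|\ge\Delta\sigma$ for all $i\ne j$.
\item[C2:] $w_i\le A/k$ for all $i$, and $w_i\ge1/(Ak)$ for $i\in\{1,\dots,k\}$.
\end{enumerate}
The tail bound holds if $\int|x-x_i|^6\,dP_i\le\sigma^6$. The components may have different shapes and need not have densities. The centers may lie anywhere, subject to the separation $\Delta$. Condition C2 holds for any $k$ weights whose ratios are at most $A$, and it also permits any number of lighter clusters.

\medskip\noindent
\textit{Shape scores.} The Kolmogorov distance between two distributions on $\R$ is the supremum distance between their distribution functions. A distribution is unimodal about $m$ if its distribution function is convex on $(-\infty,m)$ and concave on $(m,\infty)$. We write $\dip_m(Q)$ for the Kolmogorov distance from $Q$ to this class. The usual dip is $\dip(Q)=\inf_m\dip_m(Q)$. We write $\lc(Q)$ for the Kolmogorov distance from $Q$ to the distributions with a log-concave density.

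\bigskip\noindent
\textbf{Algorithm 1:} Screening by random projections

\smallskip\noindent
INPUT: An $n\times p$ data matrix, $N$ groups of features, a score ($\dip$ or $\lc$), a number $J$ of directions, and a level $\eta\in(0,1)$.\\
FOR each group $G$:\\
\hspace*{1.5em}Draw $J$ independent uniform directions, independently of the data.\\
\hspace*{1.5em}Let $S_G$ be the largest score among the $J$ projected empirical distributions.\\
SCREENING: Keep the groups with $S_G>\alpha_0$, where $\alpha_0=\sqrt{\ln(4NJ/\eta)/(2n)}$.

\subsection{Theoretical support: Pairs of features}

\begin{theorem}\label{t1}
For each $A\ge1$ there are positive constants $C$ and $c$, depending only on $A$, with the following property. If $P$ is a $(k,A,\Delta)$-mixture on $\R^2$ and $\Delta\ge C$, then $\E_\theta\dip(P_\theta)\ge2c/k$. In particular,
\[
{\Pr}_\theta\{\dip(P_\theta)\ge c/k\}\ge c/k .
\]
\end{theorem}

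The case $d=1$ follows by embedding the line in the plane. The main difficulty in the proof is that a unimodal distribution can have an arbitrary spike at its mode, and the mode can vary irregularly with $\theta$. We must show that one spike per direction cannot absorb all the roughness created by the clusters.

\subsection{Beyond pairs: The critical dimensions}

\begin{theorem}\label{t2}
For each $d\ge1$ and $A\ge1$ there are positive constants $C$ and $c$, depending only on $d$ and $A$, such that the following hold for every $(k,A,\Delta)$-mixture $P$ on $\R^d$.
\begin{enumerate}
\item[(a)] If $d\le3$ and $\Delta\ge C$, then $\Pr_\theta\{\dip_{\theta\cdot z}(P_\theta)\ge c/k\}\ge c/k$ for every $z\in\R^d$.
\item[(b)] If $d\le5$ and $\Delta\ge C$, or if $d\ge6$ and $\Delta\ge Ck^{1/5-1/d}$, then $\Pr_\theta\{\lc(P_\theta)\ge c/k\}\ge c/k$.
\end{enumerate}
\end{theorem}

The lower bound $c/k$ on the scores has the best possible order in both theorems. Take $k$ equally spaced collinear centers, with equal weights and components $\mathcal N(x_i,I_d)$. Every projection is within Kolmogorov distance $1/(2k)$ of the convolution of a uniform and a normal distribution. That convolution is log-concave and symmetric about the projected mean.

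The next theorem shows that the dimensions three and five, and the exponent $1/5-1/d$, are also best possible.

\begin{theorem}\label{t3}
For each $d\ge4$ there are positive constants $A$ and $c$, depending only on $d$, for which each of the following exists for arbitrarily large $k$. In every case $P$ is a $(k,A,\Delta)$-mixture on $\R^d$ with components $\mathcal N(x_i,I_d)$.
\begin{enumerate}
\item[(a)] A finite mixture with $\Delta\ge ck^{1/120}$ such that every $P_\theta$ is symmetric and unimodal about $0$.
\item[(b)] If $d\ge6$, a mixture of exactly $k$ equally weighted components, with
\[
\Delta\ge ck^{1/5-1/\min(d,9)}(\ln k)^{-1/5},
\]
such that every $P_\theta$ is log-concave.
\item[(c)] If $d\ge6$, a countable mixture with $\Delta\ge ck^{1/5-1/d}(\ln k)^{-1/5}$ such that $\lc(P_\theta)\le e^{-k}$ for every $\theta$.
\end{enumerate}
\end{theorem}

\subsection{Perfect screening property}

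Call a group \emph{noise} if all of its population projections have score zero. Every group with a log-concave density is noise for both scores. For the dip, so is every pair of independent symmetric unimodal features, however heavy their tails \cite{DJ}.

\begin{corollary}\label{c1}
For each $A\ge1$ there are positive constants $C$ and $c$ with the following property. Apply Algorithm~1 to independent, identically distributed rows, either with $\dip$ on pairs or with $\lc$ on groups of at most five features. Suppose that each group $G$ is either noise or a $(k_G,A,C)$-mixture with $2\le k_G\le k$. If
\[
J\ge\frac kc\ln\frac{2N}{\eta}\qquad\text{and}\qquad n>\frac{2k^2}{c^2}\ln\frac{4NJ}{\eta},
\]
then, with probability at least $1-\eta$, exactly the groups that are not noise are kept.
\end{corollary}

The threshold involves no unknown constant, and the groups may overlap and be dependent. For fixed $A$, $k$ and $\eta$, the number of groups may grow exponentially in $n$.

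\section{Discussion}\label{sec3}

Under C1 and C2, searching the projections of a pair of features for multimodality detects all sufficiently separated cluster structures, however many clusters they have. The same search can fail for four features, and a search for departures from log-concavity can fail for six. In those examples neither more data nor more directions would help.

Two questions remain open. We do not know whether Theorem~\ref{t1} holds in $\R^3$. Theorem~\ref{t2}(a) does give a multimodal projection there when $P$ is centrally symmetric, because a symmetric unimodal distribution is unimodal about its center. We also do not know the sharp exponent for unimodality in a fixed dimension $d\ge4$; the value $1/120$ in Theorem~\ref{t3}(a) has not been optimized. Finally, the proofs give large constants, so the results describe the dependence on $k$ and $d$ and do not supply numerical guidance on the separation.

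\appendix
\section{Proofs}

\subsection{Notation and lemmas}

We write $a\lesssim b$ if $a\le C'b$ for a constant $C'$ depending only on $d$ and $A$, and $a\asymp b$ if this holds in both directions. The scores are infima of jointly Borel functions over Borel sets of distributions, so they are Lebesgue measurable in $\theta$. Embedding $\R^d$ in a larger space only rescales the projections. It therefore preserves the distribution of each score under a random direction. We may thus assume $d=3$ in Theorem~\ref{t2}(a) and $d\ge5$ in Theorem~\ref{t2}(b).

For Theorems~\ref{t1} and~\ref{t2}, write $C=D^2$ and rescale so that $\sigma=1/D$. The centers are then $D_k$-separated, where $D_k=D$ for $d\le5$ and $D_k=Dk^{1/5-1/d}$ for $d\ge6$. The notation $o(\cdot)$ refers to $D\to\infty$, with $d$, $A$ and the auxiliary parameters $L$ and $M$ fixed. It is \emph{uniform in $k$ and $P$}. Put $W=\sum_iw_i^2$. By C2, $W\asymp1/k$.

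Fix a smooth even probability density $\varphi$ that is positive exactly on $(-1,1)$. Put $\varphi_s(t)=\varphi(t/s)/s$, $\kappa_s=\varphi_s*\varphi_s$ and $\kappa=\kappa_1$. The norm $\|\cdot\|$ is that of $L^2(dt)$, or of $L^2(\Pr_\theta\otimes\,dt)$ for functions of $(\theta,t)$. We have
\begin{equation}\label{inner}
\int\varphi_s^{(a)}(t-u)\,\varphi_s^{(b)}(t-u')\,dt=(-1)^a\kappa_s^{(a+b)}(u-u').
\end{equation}
We also use Bessel's inequality in the following form. If the Gram matrix of a finite family $(e_i)$ has absolute row sums at most $\lambda$, then $\sum_i\langle r,e_i\rangle^2\le\lambda\|r\|^2$ for all $r$.

The four lemmas below are proved in Section~\ref{lemmas}.

\begin{lemma}\label{l1}
Suppose that $d<b\le6$ or $b=5<d$. Let $K$ be a continuous function on $\R^d$ with $|K(x)|\le C_0(1+|x|)^{-b}$ and $|K(x)-K(0)|\le C_0|x|$. For fixed $C_0$, uniformly in $K$ and $i$,
\[
\int K(y-x_i)\,dP(y)=w_iK(0)+o(1/k),\qquad
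\iint K(y-y')\,dP(y)\,dP(y')=WK(0)+o(1/k).
\]
\end{lemma}

\begin{lemma}\label{l2}
Let $d\ge2$, $s\ge1$, and let $\chi$ be smooth on the unit sphere. The function $K(x)=\E_\theta\{\chi(\theta)\kappa_s^{(j)}(\theta\cdot x)\}$ is Lipschitz and is $O\{(1+|x|)^{-j-1}\}$. The constants depend only on $d$, $j$, $s$ and the $C^j$ norm of $\chi$. If $\chi\equiv1$ and $(d,j)$ equals $(3,2)$ or $(5,4)$, then $K(x)=0$ for $|x|\ge4s$.
\end{lemma}

Together with \eqref{inner}, these lemmas give the energy identity
\begin{equation}\label{energy}
\E_\theta\|P_\theta*\varphi_s^{(j)}\|^2=s^{-2j-1}\|\varphi^{(j)}\|^2\,W+o(1/k),\qquad s\in\{1,L\}.
\end{equation}
It holds for $j=1$ when $d\in\{2,3\}$, and for $j=2$ when $d\ge5$. So passing from scale $L$ to scale $1$ multiplies the energy by $L^3$ or $L^5$. The next lemma shows that the shape constraints allow only the factors $L^2$ and $L^3$, with one exception in each case.

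\begin{lemma}\label{l3}
Let $Q$ be a distribution on $\R$ and let $L\ge2$.
\begin{enumerate}
\item[(a)] For every $m$, $\ \int_{|t-m|>L}(Q*\varphi')^2\,dt\lesssim L^2\|Q*\varphi_L'\|^2+\dip_m(Q)$.
\item[(b)] If $\lc(Q)<\varepsilon$, then either $\|Q*\varphi''\|^2\lesssim L^3\|Q*\varphi_L''\|^2+\varepsilon$, or there is an $m$ such that $Q\{|t-m|>L+u\}\le e^{-u/L}+2\varepsilon$ for all $u\ge0$.
\end{enumerate}
\end{lemma}

The last lemma handles the exception at the mode. From now on, $h(\theta,t)=(P_\theta*\varphi')(t)$.

\begin{lemma}\label{l4}
Let $d=2$. There is a constant $c_0>0$, depending only on $A$, with the following property. For each $L\ge2$, each $D\ge D_0(A,L)$ and each measurable function $m(\theta)$,
\[
\E_\theta\int_{|t-m(\theta)|>L+1}h(\theta,t)^2\,dt\ge c_0/k .
\]
\end{lemma}

\subsection{Proof of Theorem~\ref{t1}}

Let $m(\theta)$ be the smallest integer that maximizes $\int_{|t-m|\le L+1}h(\theta,t)^2\,dt$. It exists because this integral is not identically zero and tends to zero as $|m|\to\infty$. Every interval of radius $L$ lies in an interval of radius $L+1$ centered at an integer. Hence Lemma~\ref{l3}(a) gives
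\[
\int_{|t-m(\theta)|>L+1}h(\theta,t)^2\,dt\lesssim L^2\|P_\theta*\varphi_L'\|^2+\dip(P_\theta).
\]
Take expectations, and apply Lemma~\ref{l4} and \eqref{energy}. We obtain
\[
\frac{c_0}{k}\lesssim\frac1{Lk}+o(1/k)+\E_\theta\dip(P_\theta).
\]
Choosing first $L$ and then $D$ large, depending only on $A$, gives $\E_\theta\dip(P_\theta)\ge2c/k$. The probability bound follows because $\dip\le1$.\qed

\subsection{Proof of Theorem~\ref{t2} and Corollary~\ref{c1}}

\textit{Part (a).} Assume $z=0$ and put $r=h\mathbf 1\{|t|>L\}$. By Lemma~\ref{l3}(a) and \eqref{energy},
\[
\|r\|^2\lesssim\frac1{Lk}+o(1/k)+\E_\theta\dip_0(P_\theta).
\]
As above, it suffices to show that $\|r\|^2\gtrsim1/k$ for large $D$.

At least $k-1$ of $x_1,\dots,x_k$ satisfy $|x_i|\ge D/2$. Fix a smooth $\chi:[-1,1]\to[0,1]$ that vanishes on $[-1/2,1/2]$ and is not identically zero. For these centers put
\[
\chi_i(\theta)=\chi(\theta\cdot x_i/|x_i|),\qquad e_i(\theta,t)=\chi_i(\theta)\,\varphi'''(t-\theta\cdot x_i).
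\]
For large $D$, each $e_i$ is supported in $\{|t|>L\}$. By \eqref{inner}, Lemma~\ref{l2} with $j=4$, and Lemma~\ref{l1},
\[
\langle r,e_i\rangle=\langle h,e_i\rangle=-w_i\|\varphi''\|^2\,\E_\theta\chi_i+o(1/k).
\]
Thus $|\langle r,e_i\rangle|\gtrsim1/k$. Lemma~\ref{l2} with $j=6$ gives $|\langle e_i,e_{i'}\rangle|\lesssim(1+|x_i-x_{i'}|)^{-7}$, so the Gram matrix has bounded row sums. Bessel's inequality yields $\|r\|^2\gtrsim(k-1)/k^2$, as required.

\medskip\noindent
\textit{Part (b).} Let $\varepsilon=c/k$ with $c\le1/(8A)$. Let $\Sigma$ be the covariance matrix of the uniform distribution on $x_1,\dots,x_k$.

Suppose that the second alternative of Lemma~\ref{l3}(b) holds for $Q=P_\theta$. Let $n(u)$ count the indices $i\le k$ with $|\theta\cdot x_i-m|>L+u+1$. Each component has at least half of its mass within distance $1$ of its center, so
\[
\frac{n(u)}{2Ak}\le e^{-u/L}+2\varepsilon .
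\]
If $n(u)\ge1$, then $2\varepsilon\le n(u)/(4Ak)$. Hence $n(u)\le4Ake^{-u/L}$ for all $u\ge0$. Integrating this tail bound shows that $\theta$ belongs to
\[
\Theta_0=\{\theta:\theta^\top\Sigma\theta\le C_1^2L^2\},
\]
where $C_1$ depends only on $A$.

We claim that $\Pr_\theta(\Theta_0)=o(1/k)$. Let $s_1^2\ge\dots\ge s_d^2$ be the eigenvalues of $\Sigma$. By Chebyshev's inequality, at least half of the $k$ centers lie in a box with sides $2\sqrt{2d}\,s_j$. They are $D$-separated, so $k\lesssim\prod_j(1+s_j/D)$. Moreover,
\[
\operatorname{tr}\Sigma=\frac1{2k^2}\sum_{i,i'\le k}|x_i-x_{i'}|^2\ge D^2/4,
\]
and therefore $s_1\gtrsim D$.

Write $\theta=Z/|Z|$ with $Z$ standard normal. The event $|Z|^2\le2d$ is independent of $\theta$ and has probability at least $1/2$. Working in the eigenbasis of $\Sigma$, we get $\Pr_\theta(\Theta_0)\lesssim\prod_j\min(1,L/s_j)$. Consequently,
\[
k\,{\Pr}_\theta(\Theta_0)\lesssim\prod_{j=1}^d\min(1,L/s_j)(1+s_j/D).
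\]
Every factor is at most $1+L/D$, and the first is at most $L/s_1+L/D=o(1)$. This proves the claim.

Let $\Theta_1=\{\theta:\lc(P_\theta)\ge\varepsilon\}$. Outside $\Theta_0\cup\Theta_1$, the first alternative of Lemma~\ref{l3}(b) holds. On $\Theta_0\cup\Theta_1$ we use $\|P_\theta*\varphi''\|\le\|\varphi''\|$. By \eqref{energy},
\[
\frac1k\lesssim\frac1{L^2k}+\frac ck+o(1/k)+{\Pr}_\theta(\Theta_1).
\]
Choose $L$ large, $c$ small and then $D$ large. This gives $\Pr_\theta(\Theta_1)\gtrsim1/k$, and part (b) follows after decreasing $c$ if necessary.

\medskip\noindent
\textit{Corollary~\ref{c1}.} By the Dvoretzky--Kiefer--Wolfowitz inequality \cite{Massart}, the Kolmogorov error of an empirical distribution exceeds $\alpha_0$ with probability at most $2e^{-2n\alpha_0^2}=\eta/(2NJ)$. So, with probability at least $1-\eta/2$, all $NJ$ empirical scores are within $\alpha_0$ of their population values. By Theorem~\ref{t1} or~\ref{t2}(b), with probability at least $1-Ne^{-cJ/k}\ge1-\eta/2$, every clustered group receives a direction with population score at least $c/k$. The condition on $n$ says that $c/k>2\alpha_0$, which completes the proof.\qed

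\subsection{Proofs of Lemmas \ref{l1}--\ref{l4}}\label{lemmas}

\begin{proof}[Proof of Lemma~\ref{l1}]
Here the constants may also depend on $C_0$. Fix $y\in\R^d$ and let $x_{i(y)}$ be a nearest center. Every other center has $r_j=|x_j-y|\ge D_k/2$. By C1,
\[
\int|K(y'-y)|\,dP_j(y')\lesssim r_j^{-b}+r_j^{-6}\lesssim r_j^{-b}.
\]
For $r\ge D_k/2$, the centers with $r_j\le r$ have total weight $\lesssim\min\{1,(r/D_k)^d/k\}$, by C2 and a volume comparison. We sum over dyadic values of $r$. If $b>d$, then $\sum_{j\ne i(y)}w_jr_j^{-b}\lesssim D^{-b}/k$. If $b=5<d$, the same sum is $\lesssim(D_kk^{1/d})^{-5}=D^{-5}/k$. Thus, uniformly in $y$,
\[
T(y):=\int K(y'-y)\,dP(y')=w_{i(y)}\int K(y'-y)\,dP_{i(y)}(y')+o(1/k).
\]
In particular, $|T|\lesssim1/k$. Each $P_i$ puts mass at most $D^{-3}$ outside the ball of radius $D^{-1/2}$ about $x_i$. Hence $T(y)=w_iK(0)+o(1/k)$ on that ball. Taking $y=x_i$ gives the first assertion. Integrating $T$ against $\sum_iw_iP_i$ gives the second.
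\end{proof}

\begin{proof}[Proof of Lemma~\ref{l2}]
Boundedness and the Lipschitz property are immediate. Let $r=|x|\ge4s$. The image of $\chi\,d\!\Pr_\theta$ under $\theta\mapsto\theta\cdot x$ has density $q(t/r)/r$. Here $q(u)$ is a constant multiple of $(1-u^2)^{(d-3)/2}$ times the average of $\chi$ over $\{\theta:\theta\cdot x=ur\}$. The first $j$ derivatives of $q$ are bounded on $[-1/2,1/2]$. Since $\kappa_s$ is supported on $[-2s,2s]$, integration by parts gives
\[
K(x)=(-1)^jr^{-j-1}\int\kappa_s(t)\,q^{(j)}(t/r)\,dt.
\]
This proves the decay. If $\chi\equiv1$, then $q$ is constant for $d=3$ and quadratic for $d=5$, which proves the last assertion.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l3}]
If $Q$ and $U$ are within Kolmogorov distance $\varepsilon$, the inequality $\|f\|^2\le\|f\|_\infty\|f\|_1$ gives
\[
\|(Q-U)*\varphi_s^{(j)}\|^2\le2\varepsilon\,\|\varphi_s^{(j+1)}\|_1\|\varphi_s^{(j)}\|_1\lesssim\varepsilon s^{-2j-1},\qquad j\in\{1,2\}.
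\]
It therefore suffices to treat a distribution $U$ in the relevant class, without the error terms. We use the pointwise bound $\varphi\lesssim L\varphi_L$, which holds for $L\ge2$.

(a) If $U$ is unimodal about $m$, the distributional derivative of its density is a measure of constant sign on each side of $m$. Hence $|U*\varphi'(t)|\lesssim L|U*\varphi_L'(t)|$ for $|t-m|>L$. Now square and integrate.

(b) Convolve the log-concave density with a narrow normal density, multiply by a wide one, and normalize. This changes $U$ arbitrarily little. We may thus assume that $U$ has density $g=e^{-V}$, where $V$ is smooth and $V'$ is an increasing bijection of $\R$. Define $a<m<b$ by $V'(a)=-1/L$, $V'(m)=0$ and $V'(b)=1/L$. For $t\ge b$ and $u\ge0$ we have $g(t+u)\le e^{-u/L}g(t)$, and similarly to the left of $a$. If $b-a<L$, this gives the second alternative.

Suppose that $b-a\ge L$, and put $H=g*\varphi_L$. Since $g\ge g(b)/e$ on $[b-L,b]$,
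\[
H(b)-2H(b+4L)+H(b+8L)\ge\Bigl(\frac1{2e}-\frac2{e^3}\Bigr)g(b)\gtrsim g(b).
\]
By the Cauchy--Schwarz inequality, the left side is $\lesssim L^{3/2}\|H''\|$. The same argument applies at $a$, so
\begin{equation}\label{ends}
g(a)+g(b)\lesssim L^{3/2}\|H''\|.
\end{equation}

Let $V_0$ agree with $V$ on $[a,b]$ and continue linearly outside it, with slopes $-1/L$ and $1/L$. Put $g_0=e^{-V_0}$ and $H_0=g_0*\varphi_L$. The total variation of $g-g_0$ is at most $2\{g(a)+g(b)\}$. By \eqref{ends},
\begin{equation}\label{diff}
\|(g-g_0)*\varphi_s''\|\lesssim(L/s)^{3/2}\|H''\|,\qquad s\in\{1,L\}.
\end{equation}
In particular, $\|H_0''\|\lesssim\|H''\|$. Write $g_0''=f_1-f_2$, where $f_1=(g_0')^2/g_0$ and $f_2=g_0V_0''$ are nonnegative.

For $t\ge m$ and $u\in[t,t+2L]$ we have $-g_0'(u)\ge e^{-2}|g_0'(t)|$ and $g_0(u)\le g_0(t)$. Hence
\[
f_1(t)\le e^4\,H_0'(t+L)^2/H_0(t+L).
\]
For $t\le m$ the same bound holds with $t-L$ in place of $t+L$. Next we use an integration by parts of the kind in \cite{LV}:
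\[
\int\frac{(H_0')^4}{H_0^2}=3\int\frac{(H_0')^2}{H_0}\,H_0''.
\]
The integrals are finite and the boundary terms vanish, because $|H_0'|\le H_0/L$ and $H_0$ decays exponentially. It follows that $\|(H_0')^2/H_0\|\le3\|H_0''\|$, and so $\|f_1\|\lesssim\|H''\|$.

Since $f_2\ge0$,
\[
\|f_2*\varphi\|\lesssim L\|f_2*\varphi_L\|\le L(\|f_1\|+\|H_0''\|)\lesssim L\|H''\|.
\]
Thus $\|g_0*\varphi''\|\lesssim L\|H''\|$. With \eqref{diff} for $s=1$, this gives $\|g*\varphi''\|\lesssim L^{3/2}\|H''\|$, which is the first alternative.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l4}]
Put $r=h\mathbf 1\{|t-m(\theta)|>L+1\}$ and $\beta=\|\varphi'\|^2/(32A)$. Let $M$ be a large integer, to be chosen depending only on $A$. In Steps 1--3 we suppose that
\begin{equation}\label{contra}
k\ge M^2\qquad\text{and}\qquad k\|r\|^2\le\beta^2/(2\|\varphi'\|^2),
\end{equation}
and derive a contradiction. Step 4 treats $k<M^2$.

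\smallskip\noindent
\textit{Step 1: The lines $\{x:\theta\cdot x=m(\theta)\}$ pass near many centers in many directions.}
For $0\le\ell<M$, let $I_\ell$ be the arc of directions with angle in $[\pi\ell/M,\pi\ell/M+\pi/(2M)]$. Lines whose normals lie in different arcs meet at an angle of at least $\pi/(2M)$. Choose smooth functions $0\le\chi_\ell\le1$, supported on $I_\ell$, with $\E_\theta\chi_\ell=1/(8M)$. For $i\le k$ put
\[
e_{i\ell}(\theta,t)=\chi_\ell(\theta)\,\varphi'(t-\theta\cdot x_i).
\]
By \eqref{inner} and Lemmas~\ref{l1} and~\ref{l2}, for large $D$,
\[
\langle h,e_{i\ell}\rangle=\frac{w_i\|\varphi'\|^2}{8M}+o(1/k)\ge\frac{2\beta}{kM}.
\]

Functions with different $\ell$ are orthogonal, and in the plane $\sum_{j\ne i}|x_i-x_j|^{-3}\lesssim D^{-3}$. By Lemma~\ref{l2}, the Gram matrix therefore has row sums at most $\|\varphi'\|^2/M$ for large $D$. Bessel's inequality and \eqref{contra} show that at most $kM/2$ pairs $(i,\ell)$ have $|\langle r,e_{i\ell}\rangle|>\beta/(kM)$. Call the remaining pairs good. With $a(\theta)=\|h(\theta,\cdot)\|$, every good pair satisfies
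\begin{equation}\label{flux}
\frac\beta{kM}\le\langle h-r,e_{i\ell}\rangle\le\|\varphi'\|\,\E_\theta\bigl[a(\theta)\,\mathbf 1\{\theta\in I_\ell,\ |\theta\cdot x_i-m(\theta)|\le L+2\}\bigr].
\end{equation}

\smallskip\noindent
\textit{Step 2: A small family of such lines suffices.}
Draw $\theta$ from $\bigcup_\ell I_\ell$ with density proportional to $a(\theta)$, and form the line $\{x:\theta\cdot x=m(\theta)\}$. Say that it hits $(i,\ell)$ if the event in \eqref{flux} occurs. By \eqref{energy}, $\E_\theta a\le\|h\|\lesssim k^{-1/2}$. So each good pair is hit with probability at least $1/N$, for an integer $N\lesssim M\sqrt k$. Among $N$ independent lines, some line hits it with probability more than $1/2$. Hence there are $N$ lines that together hit at least $kM/4$ pairs.

For each pair $(i,\ell)$ that is hit, assign to $i$ one line that hits it. The lines assigned to $i$ come from distinct arcs, and they meet the open disk $B_i$ of radius $L+3$ about $x_i$. For large $D$ these disks have disjoint closures. Perturb the lines slightly, so that no two are parallel, no three are concurrent, none contains a center, and no two meet on the boundary of a disk. The assigned lines still meet their disks, and lines from different arcs still form angles of at least $1/M$.

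The points within distance $L+3$ of two lines from different arcs form a set of diameter $\lesssim LM$. For large $D$, therefore,
\begin{equation}\label{two}
\text{two lines from different arcs meet at most one common disk $B_i$.}
\end{equation}
Let $d_i$ be the number of lines assigned to $i$, and discard the centers with $d_i\le1$. The remaining centers satisfy $\sum_id_i\ge kM/4-k$.

\smallskip\noindent
\textit{Step 3: Counting crossings.}
Form a graph on the remaining centers. Along each line, join consecutive centers to which the line is assigned. There are $e\ge kM/4-k-N$ edges, and by \eqref{two} the graph is simple. Draw the edges along the lines, with one change: in each disk to which a line is assigned, replace its chord by the two radii with the same endpoints.

Unchanged parts of the lines cross at most $N^2/2$ times. Two radii meet only at a center. If $n_i$ lines meet $B_i$, then radii cross unchanged chords in $B_i$ at most $2d_in_i$ times. Each of these $n_i$ lines comes from a different arc than at least $d_i-1\ge d_i/2$ of the lines assigned to $i$. By \eqref{two}, an ordered pair of lines arises in this way for at most one $i$. Hence $\sum_id_in_i\le2N^2$, and the drawing has at most $5N^2$ crossings.

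The crossing lemma \cite{ACNS,Szekely} states that every drawing of a simple graph with at most $k$ vertices and $e\ge4k$ edges has at least $e^3/(100k^2)$ crossings. Thus $e\lesssim k+(kN)^{2/3}$. Dividing by $k$, and using $N\lesssim M\sqrt k\le k$, we obtain
\[
M\lesssim1+M^{2/3}.
\]
This is false for large $M=M(A)$. So \eqref{contra} is impossible, and the lemma holds for $k\ge M^2$.

\smallskip\noindent
\textit{Step 4: Few clusters.}
Let $k<M^2$. For $i\in\{1,2\}$ put
\[
b_i(\theta)=\int h(\theta,t)\,\varphi'(t-\theta\cdot x_i)\,dt=-\int\kappa''\{\theta\cdot(y-x_i)\}\,dP(y).
\]
Component $i$ contributes $w_i\|\varphi'\|^2+o(1)$. All but $o(1)$ of the remaining mass has $|y-x_i|\ge D/2$, and for such $y$ we have $\Pr_\theta\{|\theta\cdot(y-x_i)|\le2\}=o(1)$. For large $D$, with probability at least $1/2$, we thus have both $\min(b_1,b_2)\ge\|\varphi'\|^2/(2Ak)$ and $|\theta\cdot(x_1-x_2)|>2L+4$.

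On this event, one of the two intervals $[\theta\cdot x_i-1,\theta\cdot x_i+1]$ lies in $\{|t-m(\theta)|>L+1\}$. The Cauchy--Schwarz inequality then gives
\[
\|r\|^2\ge\frac{\|\varphi'\|^2}{8A^2k^2}\ge\frac{\|\varphi'\|^2}{8A^2M^2k}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{t3}}

Let $\gamma$ be the standard normal density, let $R$ be large, and put $\Lambda=\ln R$. In this section the implied constants depend only on $d$. The components $\mathcal N(x_i,I_d)$ satisfy the tail bound in C1 with $\sigma$ depending only on $d$. So centers that are $\delta$-separated give $\Delta\gtrsim\delta$.

If the centers lie in a subspace, each projection is a rescaled projection within the subspace, convolved with a centered normal distribution. Such a convolution preserves symmetric unimodality and log-concavity \cite{DJ}. It is therefore enough to prove (a) for $d=4$ and (b) for $6\le d\le9$.

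\subsubsection{Part (a)}

Independently placed centers would create fluctuations near $t=0$, where the mean slope vanishes. We avoid this by placing the centers on evenly spread rays and randomizing only along the rays.

\smallskip\noindent
\textit{Construction.} By \cite[Theorem~1]{BRV}, for each integer $n_0\ge1$ there is a set of $N\asymp n_0^3$ unit vectors in $\R^4$, at mutual distances $\gtrsim1/n_0$, on which every polynomial of degree at most $n_0$ has the same average as on the sphere. Take such a set $\mathcal U$ with $n_0=\lceil20R\Lambda\rceil$, and put $\delta=R^{1/30}$.

Call distinct $u,u'\in\mathcal U$ adjacent if $\min(|u-u'|,|u+u'|)<\delta/R$. By a volume comparison, all degrees are less than an integer $Q\asymp(\delta\Lambda)^3$. Color this graph properly with $Q$ colors and put $H=4Q\delta$. Process the colors in order. Each $u$, using its own independent random seed, draws an offset $\zeta_u$ in the circle $\R/H\mathbb Z$. The offset is uniform among the points at distance at least $\delta$ from the offsets of its earlier neighbors. At least half of the circle is always available.

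The joint law of the offsets is invariant under rotations of the circle, so each $\zeta_u$ is uniform. Also, $\zeta_u$ depends only on the seeds within graph distance $Q$ of $u$. Hence $\mathcal U$ can be split into $\Gamma\lesssim(Q\delta\Lambda)^3$ classes, within each of which the offsets are independent.

The centers are the points $\pm ru$ with $u\in\mathcal U$, $R<r<2R$ and $r\equiv\zeta_u\pmod H$. Their weights are proportional to $v(r/R)$, where $v(y)=(y-1)_+(2-y)_+$. For unit vectors,
\[
|ru-r'u'|^2=(r-r')^2+rr'|u-u'|^2,
\]
so the centers are $\delta$-separated. Each ray carries $\asymp R/H$ centers, a fixed fraction of which have $v\ge1/8$. Thus C2 holds with an absolute $A$ and with $k\asymp NR/H\asymp(R/\delta)^4$. In particular, $\delta\ge k^{1/120}$ for large $R$.

Put $G_\theta(t)=\sum_u\sum_{r\equiv\zeta_u}v(r/R)\,\gamma(t-r\theta\cdot u)$. The density of $P_\theta$ is proportional to the even function $G_\theta+G_{-\theta}$, and it decreases for $t\ge2R$. It suffices to show that, for all $\theta$, $G_\theta^{(j)}(t)<0$ in two cases: $j=2$ with $0\le t\le1$, and $j=1$ with $1\le t\le2R$.

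Fix $\theta$ and such a pair $(j,t)$, and put
\[
\ell=1+\min(t,2R-t),\qquad F_z(r)=v(r/R)\,\gamma^{(j)}(t-rz),\qquad Y_u=\sum_{r\equiv\zeta_u}F_{\theta\cdot u}(r).
\]
Then $G_\theta^{(j)}(t)=\sum_uY_u$.

\smallskip\noindent
\textit{The mean.} We have $\E Y_u=\Psi(\theta\cdot u)$, where $\Psi(z)=H^{-1}\int F_z(r)\,dr$. The function $\Psi$ is entire, and $|\Psi|\lesssim R$ for $|\operatorname{Im}z|\le1/R$. Bernstein's theorem on approximation in an ellipse \cite[Theorem~8.2]{Trefethen} gives a polynomial of degree $n_0$ whose error on $[-1,1]$ is $\lesssim R^2(1+1/R)^{-n_0}\le R^{-8}$. So we may replace the average over $\mathcal U$ by the average over the sphere. A coordinate of a random direction in $\R^4$ has the semicircle density, and hence
\[
\sum_u\E Y_u=\frac NH\{q(\cdot/R)*\gamma\}^{(j)}(t)+O(1),\qquad
q(x)=\frac2\pi\int_1^2\frac{v(y)}{y^2}\,(y^2-x^2)_+^{1/2}\,dy.
\]
Differentiation under the integral gives $-q'(x)\gtrsim x(2-x)^{3/2}$ on $[0,2]$, and $-q''\gtrsim1$ on $[-1/2,1/2]$.

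For $j=1$, the derivative of the convolution equals
\[
R^{-1}\int_0^\infty q'(s/R)\{\gamma(t-s)-\gamma(t+s)\}\,ds.
\]
The integrand is nonpositive, and we keep only $s\in[t-1/2,t-1/4]$. For $j=2$, the second derivative of the convolution is at most a negative constant times $R^{-2}$. In both cases,
\begin{equation}\label{mean}
-\sum_u\E Y_u\gtrsim\frac N{HR}\Bigl(\frac\ell R\Bigr)^{3/2}.
\end{equation}
The $O(1)$ error has been absorbed, since the right side is $\gtrsim R^{1/2}/\delta^4\to\infty$.

\smallskip\noindent
\textit{The fluctuations.} Call $u$ active if $z=\theta\cdot u$ satisfies $|t-rz|\le\Lambda$ for some $r\in[R,2R]$. The other $u$ contribute $O(1)$ in total, both to the sum and to its mean. For such $z$ and $r$ we have $|z|\le(t+\Lambda)/R$. If $t\ge R$, we also have $z\ge(t-\Lambda)/(2R)$ and $r\ge t-\Lambda$.

It follows that $|z|\,v(r/R)\lesssim\ell\Lambda/R$, and that $z$ lies in a fixed interval of length $\lesssim\ell\Lambda/R$. By the separation of $\mathcal U$, there are $\lesssim N\ell\Lambda/R$ active vectors.

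Let TV denote total variation. The function $F_z$ is continuous with compact support, so the Euler--Maclaurin formula gives $|Y_u-\E Y_u|\le H\,\mathrm{TV}(F_z')$. By the product rule,
\[
\mathrm{TV}(F_z')\lesssim\frac1R+z^2\int v(r/R)\,|\gamma^{(j+2)}(t-rz)|\,dr\lesssim\frac{\ell\Lambda}R .
\]
Apply Hoeffding's inequality within each of the $\Gamma$ classes, and add the results using the Cauchy--Schwarz inequality. With probability at least $1-R^{-30}$,
\[
\Bigl|\sum_u(Y_u-\E Y_u)\Bigr|\lesssim H\Lambda^2\sqrt{\Gamma N}\Bigl(\frac\ell R\Bigr)^{3/2}.
\]
The ratio of this bound to the right side of \eqref{mean} is
\[
H^2\Lambda^2R\sqrt{\Gamma/N}\lesssim\delta^{14}\Lambda^{13}R^{-1/2}\longrightarrow0.
\]

Finally, $G_\theta^{(j)}(t)$ is $R^6$-Lipschitz in $(\theta,t)$. A net of mesh $R^{-6}$ has $O(R^{25})$ points. A union bound shows that, with probability tending to one, all the required inequalities hold simultaneously. This proves (a).

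\subsubsection{Parts (b) and (c)}

Let $B$ be a large constant, to be chosen depending only on $d$, and then let $R$ be large. Define $\delta$ by $\delta^d=R^{d-5}/(B\Lambda)$. We use Mat\'ern's hard-core process \cite{Matern}. Take a Poisson process of intensity $\delta^{-d}$, and delete every point that has another point within distance $\delta$. The resulting set $\Xi$ is $\delta$-separated and has constant intensity $\rho\asymp BR^{5-d}\Lambda$.

Tile $\R^d$ by cubes of side $\delta$. Each cube contains $O(1)$ points of $\Xi$. The cubes split into $3^d$ classes, within each of which the restrictions of $\Xi$ are independent. For a bounded integrable $\psi$, the sum of $\psi$ over the points in one cube is $O(\|\psi\|_\infty)$. Its second moment is $\lesssim\rho\int\psi^2$, with the integral taken over the cube. By Bernstein's inequality,
\begin{equation}\label{bern}
\Bigl|\sum_{x\in\Xi}\psi(x)-\rho\int\psi\Bigr|\lesssim\Bigl(\Lambda\rho\int\psi^2\Bigr)^{1/2}+\Lambda\|\psi\|_\infty,
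\end{equation}
except with probability at most any prescribed negative power of $R$.

We apply \eqref{bern} to sums indexed by $\theta$ and by $|t|\le R^4$. These sums and their means have Lipschitz constants bounded by a power of $R$ that depends only on $d$. A union bound over a net makes \eqref{bern} hold for all these parameters at once, up to an additive $O(1)$, with probability tending to one. The constants do not depend on $B$.

In both constructions $k$ is the number of points of $\Xi$ with $|x|\le R$. By \eqref{bern}, $k\asymp BR^5\Lambda$. Once $B$ is fixed,
\[
\delta\asymp Rk^{-1/d}\asymp k^{1/5-1/d}(\ln k)^{-1/5}.
\]
For a density $g(t)=\sum_xw_x\gamma(t-\theta\cdot x)$, direct differentiation gives
\[
(\ln g)''(t)=V_t-1.
\]
Here $V_t$ is the variance of $s=\theta\cdot x$ under weights proportional to $w_x\gamma(t-\theta\cdot x)$. We must show that $V_t\le1$.

\smallskip\noindent
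\textit{Part (b).} Give equal weights to the points with $|x|\le R$. Replacing $\theta$ by $-\theta$ if necessary, we may take $t\ge0$. First let $t\le R+8$, and put
\[
\ell=1+(R-t)_+,\qquad\nu=\rho(R\ell)^{(d-1)/2},\qquad
\psi_j(x)=\mathbf 1\{|x|\le R\}(s-t)^j\gamma(s-t),
\]
for $j\in\{0,1,2\}$. The sections of the ball have volume proportional to $(R^2-s^2)^{(d-1)/2}$. Hence $\rho\int\psi_0\asymp\nu$ and $\rho\int(|\psi_j|+\psi_j^2)\lesssim\nu$. Since $d\le9$,
\[
\nu/\ell^4\asymp B\Lambda(R/\ell)^{(9-d)/2}\gtrsim B\Lambda.
\]
By \eqref{bern}, the first two weighted moments of $s-t$ are within $O(B^{-1/2}\ell^{-2})$ of their values under the density
\[
\pi_t(s)\propto(R^2-s^2)_+^{(d-1)/2}\,\gamma(s-t),
\]
and those values are bounded.

The Brascamp--Lieb inequality \cite{BL} bounds the variance of a density $e^{-\Phi}$ with $\Phi''>0$ by the mean of $1/\Phi''$. For $\pi_t$ we have $\Phi''\ge1+(R-s)^{-2}$. With Jensen's inequality, this gives
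\[
1-\operatorname{Var}_{\pi_t}(s)\ge\E_{\pi_t}\frac1{1+(R-s)^2}\ge\frac1{1+\E_{\pi_t}(R-s)^2}\gtrsim\ell^{-2}.
\]
So $V_t<1$ on $[0,R+8]$ when $B$ is large.

For larger $t$, put $y=R-s\ge0$. Under $\pi_{R+8}$, the density of $y$ is a nonincreasing function times the gamma density with shape $(d+1)/2$ and rate $8$. Its second moment is therefore at most $(d+1)(d+3)/256<1/2$. For large $B$, the weighted second moment of $y$ over the centers is then less than $1$ at $t=R+8$. Increasing $t$ multiplies the weights by a decreasing function of $y$, which cannot increase this moment. Hence $V_t<1$ for all $t\ge R+8$, and (b) follows.

\smallskip\noindent
\textit{Part (c).} Give every $x\in\Xi$ a weight proportional to $\exp\{-|x|^2/(2R^2)\}$. By \eqref{bern}, the normalizing sum is $\asymp k$, so C2 holds with $A$ depending only on $d$. Put $\tau^2=R^2/(1+R^2)$ and
\[
\psi_j(x)=(s-\tau^2t)^j\exp\Bigl\{-\frac{|x-s\theta|^2}{2R^2}-\frac{(s-\tau^2t)^2}{2\tau^2}\Bigr\},\qquad j\in\{0,1,2\}.
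\]
Completing the square shows that $w_x\gamma(t-s)$ is proportional to $\psi_0(x)$. Under the continuous density proportional to $\psi_0$, the variance of $s$ is $\tau^2=1-1/(1+R^2)$.

We have $\rho\int\psi_0\asymp BR^4\Lambda$ and $\rho\int(|\psi_j|+\psi_j^2)\lesssim BR^4\Lambda$. By \eqref{bern},
\[
V_t=\tau^2+O(B^{-1/2}R^{-2})<1\qquad\text{for }|t|\le R^4,
\]
when $B$ is large. So $P_\theta$, conditioned on $[-R^4,R^4]$, is log-concave. An observation outside this interval requires a center of norm at least $R^4/2$, or a projected normal error of at least that size. This has probability at most $\exp(-R^6/20)$, which is less than $e^{-k}$ for large $R$. Thus $\lc(P_\theta)\le e^{-k}$ for every $\theta$.\qed

\end{document}
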